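\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{The Price of Searching Batch-Dynamic $k$d-trees One Tree at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BDL-tree of Yesantharao, Wang, Dhulipala, and Shun keeps a dynamic point set in $O(\log n)$ static $k$d-trees and answers an exact $k$-nearest neighbor query by searching them one after another. We show that this can cost a polynomial factor over a single tree, even on uniform data, and we determine the exponents.

Fix $d\ge2$ and $k$, and let nodes store tight axis-parallel bounding boxes. Insert $n$ uniformly random points of $[0,1]^d$ in the worst order, and query every point. A single $k$d-tree needs $O(\log n)$ node visits per query in expectation. The BDL-tree with its published search needs $\Theta(n)$. The best search that finishes each tree before starting the next, in an order independent of the query, needs $\Theta(n^{1-1/d})$. If the static trees may be arbitrary box hierarchies, the optimum for such searches is $n^{1/2-1/(2d)}$ up to a logarithmic factor, and a log-structured zd-tree attains it. The lower bounds hold for infinitely many $n$ and use only two batches. Interleaving the searches lowers the cost to $O(\log^2 n)$.

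We also treat arbitrary points of $[0,1]^d$ at pairwise distance at least $1/\Delta$, with a query that is uniform in a subcube of side $\sigma$. The log-structured zd-tree then visits $O(\sqrt{n\sigma^{1-d}\log\Delta})$ nodes in expectation. When $\Delta\ge n^3$ and this bound is at most $n$, it is optimal over all forests of box hierarchies and all search orders.
\end{abstract}

\section{Introduction}

Finding the $k$ nearest neighbors ($k$-NN) of every point in a data set is a basic step in clustering, classification, and surface reconstruction. In low dimensions it is usually done with a $k$d-tree~\cite{bentley}. Yesantharao, Wang, Dhulipala, and Shun~\cite{bdl} used the logarithmic method~\cite{bs} to make $k$d-trees parallel and batch-dynamic. Their BDL-tree is a forest of static trees with geometrically increasing sizes.

For a batch of $B$ queries on $n$ points, they prove a work bound of $O(Bn)$ and observe much better behavior in practice. They compare three ways to organize the queries, all of which search each static tree to completion. The fastest goes from the largest tree to the smallest and passes the candidate neighbors along. We call such searches \emph{one-pass}. They also suggest building a log-structured version of the zd-tree~\cite{zd}.

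We ask how far the $O(Bn)$ bound can be improved. Some assumption is needed, since a query at the center of a sphere of data points defeats bounding boxes. We therefore start from a benchmark in~\cite{bdl}, in which the points are uniformly random and each is queried once. A single tree handles this in logarithmic time per query, so one might expect the forest to lose only another logarithmic factor. However, a static tree holds just the points that arrived during some period. These need not be uniform, and the tree is queried from places where it has no points.

\begin{table}[t]
\centering
\caption{Expected node visits per query for $n$ uniform points inserted in the worst order, with $d\ge2$ and $k$ fixed. The lower bounds are for $n=3\cdot2^hX$, where $X$ is the buffer size. $\tilde\Theta$ hides a logarithmic factor.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Static trees & Search & Visits & Thm.\\
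\midrule
Object median & as in~\cite{bdl} & $\Theta(n)$ & \ref{thm:pub}\\
Object median & best one-pass & $\Theta(n^{1-1/d})$ & \ref{thm:om}\\
Best box trees & best one-pass & $\tilde\Theta(n^{1/2-1/(2d)})$ & \ref{thm:any}\\
Object median or zd & interleaved & $O(\log^2n)$ & \ref{thm:int}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} shows the consequences. The $O(Bn)$ bound is tight for the published search even on uniform data. Changing the traversal inside each tree gains a factor of $n^{1/d}$ and no more. Changing the trees as well halves the exponent and no more. This last lower bound needs only that the points arrive sorted by the sum of their coordinates, and the log-structured zd-tree matches it. A polylogarithmic bound requires giving up the one-pass structure, and an interleaved search achieves one.

The main difficulty lies in the one-pass upper bounds, since an adversary chooses the contents of each tree. Our tool is a geometric lemma. For \emph{any} point set and any grid, two independent uniform queries share only $O(1)$ expected cells that contain a near-tie for the nearest neighbor. The lemma also applies to non-uniform data. For polynomially separated points and a uniform query, it gives $O(\sqrt{n\log n})$ expected visits in every fixed dimension, and we show that this is optimal for box hierarchies (Theorem~\ref{thm:arb}).

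Our lower bounds concern searches that handle each query separately and prune with axis-parallel boxes. They do not cover dual-tree traversals or other kinds of data structure.

\section{Related Work}

Friedman, Bentley, and Finkel~\cite{fbf} gave the classical average-case argument for logarithmic query time in a $k$d-tree. Bazzani and Dasgupta~\cite{bd} proved that, for uniform data in fixed dimension and leaves of logarithmic size, a search visits $O(1)$ leaves with high probability. Blelloch and Dobson~\cite{zd} analyzed the zd-tree for data of bounded expansion and bounded ratio. Neither uniformity nor bounded expansion passes to subsets, so these results do not transfer to the trees of a forest.

Men et al.~\cite{pkd} measured BDL-tree queries to be up to an order of magnitude slower than queries in a single tree, and attributed this to the number of trees. De Berg and Staals~\cite{ds} and Iacono and Nekrich~\cite{in} removed logarithmic overheads from dynamized planar structures that have worst-case guarantees. We know of no earlier polynomial lower bound for a log-structured $k$d-tree on uniform data.

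Best-first search is standard~\cite{amnsw,hs}. Running it on many structures at once, with Frederickson's heap selection~\cite{fred}, follows~\cite{ds}. Our contribution is the analysis. Arya and Fu~\cite{af} studied arbitrary data with uniform queries and obtained logarithmic expected time for \emph{approximate} search. We use the same model for exact search. The usual packing argument (see~\cite{amnsw}) allows $O(\delta^{1-d})$ cells of side $\delta$ along the boundary of a query ball. We prove that the average number that matter is at most the square root of this.

The exponent $(d-1)/2$ is familiar from polytope approximation~\cite{dudley}. We borrow from Arya, da Fonseca, and Mount~\cite{afm} the idea of playing the volume of a convex body against that of its polar. The mechanism behind our lower bound for arbitrary boxes, a first-order bounding error near a second-order minimum, is known in global optimization as the cluster problem~\cite{dk}.

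\section{Preliminaries}

Throughout, $d\ge2$ and $k\ge1$ are constants, $n$ is sufficiently large, and logarithms are binary. Data points lie in $[0,1]^d$ and distances are Euclidean. We write $r(q,A)$ for the distance from $q$ to its $k$th nearest point of $A$, or $\infty$ if $|A|<k$. A data point counts as its own neighbor; to exclude it, replace $k$ by $k+1$.

\subsection{Box Trees}
A \textbf{box tree} is a binary tree with one point at each leaf and two children at each internal node. Every node stores the smallest axis-parallel box containing its points. Allowing leaves of constant size changes our costs by constant factors.

An \textbf{object-median tree} splits the points of a node at depth $j$ into halves by coordinate $(j\bmod d)+1$. For these trees we assume that no two points share a coordinate value. If points are later deleted, boxes are kept tight, nodes with one child are contracted, and depth still refers to the tree as built.

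A \textbf{zd-tree} is obtained by repeatedly bisecting the unit cube, cycling through the coordinates, and omitting splits that leave one side empty. We use no random shift. For $\delta$ a power of $1/2$, a \textbf{$\delta$-cell} is a cell of the grid of side $\delta$. An internal node whose split comes after $j$ bisections has \textbf{scale} $\delta=2^{-\lfloor j/d\rfloor}$ and lies in one $\delta$-cell. Each $\delta$-cell contains fewer than $2^d$ nodes of scale $\delta$.

\subsection{$k$-NN Search}
A search visits every root, and it visits both children of each node that it \emph{opens}. Its current radius is the $k$th smallest distance from $q$ to a visited leaf, or $\infty$ if it has visited fewer than $k$ leaves. It may discard a visited internal node without opening it only if the distance from $q$ to the node's box is at least the current radius. The \textbf{cost} is the number of visited nodes. A search is \textbf{one-pass} if it finishes each tree before starting the next, in an order that may depend on the data but not on $q$.

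\textbf{Best-first search} opens nodes in increasing order of distance from $q$, and stops when it may discard all that remain. On a tree for $A$, entered with radius $\rho$, it opens only nodes within distance $\min\{\rho,r(q,A)\}$ of $q$. The \textbf{interleaved search} is one best-first search started from all roots together.

A binary heap implements either search with logarithmic overhead. The overhead can be avoided, because the $j$ smallest keys of a heap-ordered binary tree can be found in $O(j)$ time~\cite{fred}. Use box distances as keys, break ties by depth, and double $j$ until the result contains $k$ leaves, a key above $\rho$, or all nodes. Thus our upper bounds also bound the work.

\subsection{Logarithmic Method}
A \textbf{log-structured forest} has a buffer of fewer than $X$ points, where $X$ is a constant power of two. For each $i\ge0$ it has at most one tree of capacity $2^iX$, which is at least half full. The BDL-tree maintains such a forest under batch insertions and deletions. Our upper bounds hold for every such forest.

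For our lower bounds on uniform data we take $n=3\cdot2^hX$. Inserting \textbf{in two batches} means inserting $2n/3$ points and then the other $n/3$. This leaves exactly two trees, one for each batch.

\subsection{Evenly Spread Points}
Let $s$ be a power of $1/2$ and let $\mu=ns^d$, where $2k\le\mu=O(\log n)$. A set $P$ of $n$ points is \textbf{evenly spread} with load $\mu$ if each $s$-cell contains between $\mu/2$ and $2\mu$ of them. By a Chernoff bound, $n$ uniform points are evenly spread with some load $\Theta(\log n)$ with probability at least $1-1/n$. Since costs are always $O(n)$, upper bounds for evenly spread sets hold in expectation for uniform points.

Counting cells gives two facts about an evenly spread set. A ball of radius $\rho\in[8\sqrt d\,s,1]$ centered in the unit cube contains $\Omega(n\rho^d)$ points. A box with sides $a_1,\dots,a_d$ contains at most $2n\prod_i(a_i+2s)$ points.

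The \textbf{average cost} is the mean cost over the $n$ queries $q\in P$.

\subsection{Counting Primitives}
The first primitive is the classical crossing bound~\cite{lw}.

\begin{lemma}\label{lem:cross}
In an object-median tree, a flat obtained by fixing $i$ coordinates meets $O(2^{j(1-i/d)})$ boxes at depth $j$.
\end{lemma}
\begin{proof}
At $i$ of every $d$ consecutive levels, the flat meets at most one child of each node.
\end{proof}

The second gives lower bounds that do not depend on how the trees are built. Let $A$ be the point set of the first tree in a one-pass search, or the whole data set in an arbitrary search. While the trees on $A$ are being searched, the radius is at least $\dist(q,A)$. So each of their internal nodes at distance less than $\dist(q,A)$ from $q$ is opened.

\begin{lemma}\label{lem:pair}
Let $A$ be as above and let $W\subseteq A$. If the bounding box of every two points of $W$ is at distance less than $\dist(q,A)$ from $q$, then the search costs at least $|W|$.
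\end{lemma}
\begin{proof}
In a tree with $w\ge1$ points of $W$, pairs of these points have $w-1$ distinct lowest common ancestors. All are opened, so at least $2w-1\ge w$ nodes are visited.
\end{proof}

We apply this through the coordinatewise minimum $x\wedge x'$, which is a corner of the bounding box of $x$ and $x'$. Suppose that all coordinates of $g$ are at least $g_0>0$. Since $\min(a,b)=(a+b-|a-b|)/2$, we have
\begin{equation}\label{eq:min}
\begin{aligned}
\langle g,x\wedge x'\rangle&\le\tfrac12\langle g,x+x'\rangle-\tfrac12g_0|x-x'|,\\
|x\wedge x'|^2&\le|x|^2+|x'|^2.
\end{aligned}
\end{equation}

\section{Query Bounds}

We first bound the cost of searching one tree that holds an arbitrary subset of the data (Section~\ref{sec:single}). We then turn to forests (Section~\ref{sec:forest}).

\subsection{Single-Tree Bounds}\label{sec:single}

\subsubsection{Counting Near-Ties}
Let $Z$ be a set of centers of $\delta$-cells, and put $c=4\sqrt d$. A center $z\in Z$ is \textbf{competitive} for $q$ if fewer than $k$ centers $y\in Z$ satisfy $|q-y|<|q-z|-c\delta$. Removing other centers from $Z$ keeps $z$ competitive.

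The idea of the next proof is that if $z$ is competitive throughout a large region, then it has few rivals in the middle of that region.

\begin{lemma}\label{lem:sq}
Let $U$ be a cube of side $\sigma$, and suppose that every center in $Z$ is within distance $\rho\ge\sigma$ of every point of $U$. Let $p_z$ be the probability that $z$ is competitive for a uniform $q\in U$. Then
\[\sum_{z\in Z}p_z^2=O\big((\rho/\sigma)^{d-1}\big).\]
\end{lemma}
\begin{proof}
We may assume that $Z$ is nonempty. First let $k=1$, and put
\[R=\max\{\sigma,\max_{q\in U}\dist(q,Z)\}\le\rho.\]
If $\delta>R$, then each $z$ with $p_z>0$ is within $(c+1)\delta$ of $U$, and there are $O(1)$ such centers. So assume $\delta\le R$. Put $\eta=(2c+c^2)\delta R$ and define
\begin{align*}
S_z&=\{q\in U:|q-z|^2\le|q-y|^2+\eta\ \text{ for all }y\in Z\},\\
N(q)&=\{y\in Z:q\in S_y\}.
\end{align*}
The constraints on $S_z$ are linear in $q$, so $S_z$ is convex. It contains every $q\in U$ for which $z$ is competitive, so $p_z\le\vol(S_z)/\sigma^d$.

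Fix $z$ with $\vol(S_z)>0$. By John's theorem~\cite{john}, there are a point $o$ and an ellipsoid $E$ centered at the origin with $o+E\subseteq S_z\subseteq o+dE$. We claim that every $q\in o+E/2$ satisfies
\begin{equation}\label{eq:claim}
|N(q)|\cdot\vol(S_z)=O\big((R/\sigma)^{d-1}\sigma^d\big).
\end{equation}

Let $y\in N(q)$ and $u\in E/2$. Then $q+u\in S_z$ and $q\in S_y$, so
\begin{align*}
|q+u-z|^2-|q+u-y|^2&\le\eta,\\
|q-y|^2-|q-z|^2&\le\eta.
\end{align*}
Adding these gives $\langle u,y-z\rangle\le\eta$. Hence $N(q)\subseteq z+K$, where $K=2\eta E^\circ$ and $E^\circ$ is the polar ellipsoid. The semiaxes of $E^\circ$ are the reciprocals of those of $E$, so $\vol(K)=O(\eta^d/\vol(S_z))$.

Put $\ell=\delta R/\sigma\ge\delta$. The semiaxes of $E$ are at most $\sqrt d\,\sigma/2$, so $K$ contains the ball of radius $\sqrt d\,\ell$ about the origin. Every cube of side $\ell$ that meets $z+K$ therefore lies in $z+2K$. It follows that $N(q)$ is covered by
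\[O(\vol(K)/\ell^d)=O(\sigma^d/\vol(S_z))\]
cubes of a grid of side $\ell$.

To prove~\eqref{eq:claim}, we show that each such cube contains $O((R/\sigma)^{d-1})$ points of $N(q)$. If $R\le2\sqrt d\,\sigma$, the cube contains only $O(1)$ centers. Otherwise $\dist(q,Z)\ge R-\sqrt d\,\sigma\ge R/2$. Assign to each $y\in N(q)$ a direction $e\in\{\pm e_1,\dots,\pm e_d\}$ with $\langle y-q,e\rangle\ge R/(2\sqrt d)$. If $y$ and $y+te$, with $t>0$, both have direction $e$, their squared distances from $q$ differ by at least $tR/\sqrt d$. They also differ by at most $\eta$, so $t=O(\delta)$. Thus each line parallel to $e$ contains $O(1)$ points with direction $e$. The centers in the cube lie on $O((\ell/\delta)^{d-1})$ such lines, and~\eqref{eq:claim} follows.

The set $o+E/2$ has volume at least $(2d)^{-d}\vol(S_z)$. Dividing~\eqref{eq:claim} by $|N(q)|$ and integrating over this set gives
\[\vol(S_z)^2=O\big((R/\sigma)^{d-1}\sigma^d\big)\int_{S_z}\frac{dq}{|N(q)|}.\]
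These integrals sum to $\sigma^d$ over all $z$, which proves the case $k=1$.

For general $k$ we sample as in Clarkson and Shor~\cite{cs}. Keep each center independently with probability $1/2$, and let $p'_z$ be the probability defined by the sample with $k=1$. If $z$ is competitive for $q$, the at most $k-1$ centers that beat it are all dropped with probability at least $2^{1-k}$. So $\mathbb E[p'_z\mid z\text{ kept}]\ge2^{1-k}p_z$. By Jensen's inequality, $\frac12 4^{1-k}\sum_zp_z^2\le\mathbb E\sum_{z\text{ kept}}(p'_z)^2$, and the case $k=1$ bounds the right side.
\end{proof}

Competitive centers lie along surfaces. Combining this fact with Lemma~\ref{lem:sq} takes the square root of the packing bound.

\begin{lemma}\label{lem:surf}
Let $q$ be uniform in the unit cube and let $\rho>0$. The expected number of competitive centers within distance $\rho$ of $q$ is $O(1+(\rho/\delta)^{(d-1)/2})$.
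\end{lemma}
\begin{proof}
There are $O(1)$ centers within distance $\delta$ of $q$. Let $t$ be a power of two with $\delta\le t\le2\min\{\rho,\sqrt d\}$. It suffices to bound the expected number at distance in $(t/2,t]$ by $O((t/\delta)^{(d-1)/2})$.

Cover the unit cube by cubes $U$ of side $t$ with total volume $O(1)$. Let $Z_U$ contain each center $z$ that is competitive for some $q\in U$ with $|q-z|\in(t/2,t]$. Using this $q$, assign to $z$ a direction $e\in\{\pm e_i\}$ with $\langle q-z,e\rangle\ge|q-z|/\sqrt d$. For $0<x\le t/(2\sqrt d)$ we have
\[|q-z-xe|^2\le|q-z|^2-x|q-z|/\sqrt d,\]
so $z+xe$ is closer to $q$ than $z$ by at least $x/(2\sqrt d)$. As $z$ is competitive, only $O(1)$ of the points $z+xe$ belong to $Z$.

Now take any segment of length $t/(2\sqrt d)$ parallel to $e$. Applying this observation to the first member of $Z_U$ with direction $e$ on the segment shows that it contains $O(1)$ such members. Since $Z_U$ lies in a cube of side $3t$, we get $|Z_U|=O((t/\delta)^{d-1})$.

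Lemma~\ref{lem:sq}, applied to $U$ and $Z_U$, gives $\sum p_z^2=O(1)$. By Cauchy--Schwarz, $\sum p_z=O(|Z_U|^{1/2})$. Summing over the cubes $U$, weighted by volume, finishes the proof.
\end{proof}

We now return from centers to data points. Given a set $A$, call a $\delta$-cell \textbf{active} for $q$ if it contains a point $a\in A$ with $|q-a|\le r(q,A)+\sqrt d\,\delta$. For a random query, let $\pi_z$ be the probability that the cell with center $z$ is active.

\begin{lemma}\label{lem:act}
Let $A$ be any finite subset of the unit cube.

(a) If $q$ is uniform in a subcube of side $\sigma$, then $\sum_z\pi_z^2=O(\sigma^{1-d})$.

(b) If $q$ is a uniformly random point of an evenly spread set and $\delta\ge s$, then $\sum_z\pi_z^2=O(1)$. Moreover, the expected number of active cells within distance $\rho$ of $q$ is $O(1+(\rho/\delta)^{(d-1)/2})$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of centers of cells containing a point of $A$. Suppose that $a$ makes the cell of $z$ active for $q$, and that $|q-q'|\le\sqrt d\,\delta$. Then $z$ is competitive for $q'$. Otherwise, $k$ different cells would each contain a point of $A$ whose distance from $q$ is less than
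\[|q'-z|-c\delta+\tfrac32\sqrt d\,\delta\le|q-a|-c\delta+3\sqrt d\,\delta\le r(q,A),\]
which is impossible.

For (a), take $q'=q$ and apply Lemma~\ref{lem:sq} with $\rho=\sqrt d$. For (b), take $q'$ uniform in the $s$-cell of $q$. Its density on the unit cube is at most $2$, so Lemmas~\ref{lem:sq} and~\ref{lem:surf} apply up to constant factors.
\end{proof}

\subsubsection{zd-trees}
The nodes of a zd-tree are aligned with the grids, so we can charge them directly to active cells.

\begin{theorem}\label{thm:zd1}
Let $P$ be evenly spread, let $A\subseteq P$, and let $\rho\ge s$. On average over $q\in P$, the zd-tree on $A$ has $O(\log n+\mu(\rho/s)^{(d-1)/2})$ internal nodes within distance $\min\{\rho,r(q,A)\}$ of $q$.
\end{theorem}
\begin{proof}
Charge a node of scale $\delta>s$ to its $\delta$-cell, which receives $O(1)$ charges. Charge every other node to its $s$-cell, which holds at most $2\mu$ points and so receives fewer than $2\mu$ charges. A $\delta$-cell has diameter $\sqrt d\,\delta$, so the cell of each node being counted is active and within distance $\rho$ of $q$. Sum Lemma~\ref{lem:act}(b) over the $O(\log n)$ scales $\delta\ge s$.
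\end{proof}

\subsubsection{Object-Median Trees}
Here the boxes can be long and thin, and many of them can pass through one cell. We classify them by their \emph{second} longest side. Because the boxes are tight, this side controls how far a corner can be from the data.

\begin{theorem}\label{thm:om1}
Let $P$ be evenly spread, and let $A\subseteq P$ be stored in an object-median tree of capacity $m\le2n$. On average over $q\in P$, the number of internal nodes within distance $r(q,A)$ of $q$ is
\[O\big(m^{1-3/(2d)}n^{1/(2d)}+n^{(d-1)/(2d)}\log^2n\big).\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cross}, only $O(m^{1-1/d})$ boxes meet one of the $d$ axis-parallel hyperplanes through $q$. This is within the first term. In every other box, the point nearest to $q$ is a corner.

For an internal node $v$, let $\delta(v)$ be the smallest power of $1/2$ that is at least $s$ and at least the second longest side of its box. Each of the two facets orthogonal to a longest side contains a point of $v$. Choose one on each facet and call them the \emph{anchors} of $v$. Every corner is within $\sqrt d\,\delta(v)$ of an anchor. So if a corner is within $r(q,A)$ of $q$, some anchor lies in an active $\delta(v)$-cell.

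Consider first the nodes with $\delta(v)=s$. An $s$-cell has at most $2\mu$ points, and each is an anchor of $O(\log n)$ nodes. By Lemma~\ref{lem:act}(b), these nodes contribute $O(\mu s^{-(d-1)/2}\log n)$, which is within the second term.

Now fix $\delta>s$ and a depth $j$. Let $M$ be the number of nodes at depth $j$ with $\delta(v)=\delta$, and let $Y_z$ of them have an anchor in the $\delta$-cell of $z$. Each such box has two sides longer than $\delta/2$. It therefore meets a flat that fixes these two coordinates at multiples of $\delta/2$, each within $\delta/2$ of the anchor's coordinate. There are $O(1)$ such flats for each cell and $O(\delta^{-2})$ in total. Lemma~\ref{lem:cross} gives
\[Y_z=O(2^{j(1-2/d)}),\qquad M=O(2^{j(1-2/d)}\delta^{-2}).\]
Also $M\le2^j$, and the geometric mean of the two bounds gives $M=O(2^{j(1-1/d)}/\delta)$. By Cauchy--Schwarz and Lemma~\ref{lem:act}(b), these nodes contribute at most
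\[\sum_zY_z\pi_z=O\Big(\sqrt{M\max_zY_z}\Big)=O\big(2^{j(1-3/(2d))}\delta^{-1/2}\big).\]
The sums over $j\le\log m$ and over $\delta>s\ge n^{-1/d}$ are both geometric, and they give the first term.
\end{proof}

\subsection{Batch-Dynamic Bounds}\label{sec:forest}

\subsubsection{The Published Search}
The search described in~\cite{bdl} begins with the largest tree. It follows the splitting planes down to the leaf of $q$ and examines the sibling subtrees on the way back up. When a subtree's box lies entirely within the current radius, it adds all points of that subtree to its candidate buffer. We make this happen for a subtree of linear size.

\begin{theorem}\label{thm:pub}
Let $P$ consist of $n=3\cdot2^hX$ uniform points. With probability $1-o(1)$, $P$ can be inserted in two batches so that this search, on object-median trees with tight boxes, has average cost $\Theta(n)$.
\end{theorem}
\begin{proof}
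Only the lower bound needs proof. Put $m=2n/3$ and $b_\ell=\frac14+\frac34 2^{-\ell}$. Let $C_0=[0,1]^d$. For $j=\ell d+i-1$ with $1\le i\le d$, let
\[C_{j+1}=C_j\cap\{x_i\le b_{\ell+1}\}.\]
Every $C_j$ contains $[0,\frac14]^d$. Since $b_\ell\ge2^{-\ell}$,
\[\vol(C_j\setminus C_{j+1})=b_{\ell+1}^{i-1}(b_\ell-b_{\ell+1})b_\ell^{d-i}\ge\tfrac34 2^{-j-1}.\]
Put $\varepsilon=1/(30\sqrt d)$ and define two cubes in $[0,\frac14]^d$:
\[G_1=[\varepsilon,2\varepsilon]^d+\tfrac15e_2,\qquad G_2=[\varepsilon,2\varepsilon]^d+\varepsilon e_1.\]
Let $J$ be a constant multiple of $d$ with $2^{-J}\le\varepsilon^d$.

The first batch $A$ takes $m2^{-j-1}$ points from $C_j\setminus C_{j+1}$ for each $j<J$, and $m2^{-J-1}$ points from each of $G_1$ and $G_2$. This is $m$ points in total. Each of these $O(1)$ regions is asked for at most $8/9$ of its expected number of points, so $A$ exists with probability $1-o(1)$.

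By induction, the leftmost node at depth $j\le J$ holds $A\cap C_j$. At depth $J$, its left child holds $A\cap G_1$ and its right child holds $A\cap G_2$.

Consider a query $q\in[0,\varepsilon)^d$. It is below all points of $G_1$ in every coordinate, so it descends into the subtree for $G_1$. When it returns from that subtree, its radius is at least $1/5$. All of $G_2$ is within distance $3\varepsilon\sqrt d=1/10$ of $q$, so the search adds all $\Omega(n)$ points of $A\cap G_2$. With probability $1-o(1)$, the set $P$ contains $\Omega(n)$ such queries.
\end{proof}

\subsubsection{Any One-Pass Search}
The previous example exploits one rule of the traversal. The next exploits the trees themselves. Object medians depend only on ranks, so they do not notice a wide gap in a batch. Many boxes then stretch across the gap, and the queries from the other batch lie inside it.

\begin{theorem}\label{thm:om}
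(a) On every log-structured forest of object-median trees over an evenly spread set, one-pass best-first search has average cost $O(n^{1-1/d})$.

(b) Let $P$ consist of $n=3\cdot2^hX$ uniform points. With probability $\Omega(1)$, $P$ can be inserted in two batches so that every one-pass search of the resulting object-median trees has average cost $\Omega(n^{1-1/d})$.
\end{theorem}
\begin{proof}
For (a), sum Theorem~\ref{thm:om1} over the trees. The first terms form a geometric series with sum $O(n^{1-1/d})$. The second terms total $O(n^{(d-1)/(2d)}\log^3n)$, which is smaller.

For (b), let $m_1=2n/3$ and $m_2=n/3$. For $b=1,2$, independently choose a uniform integer $t_b\in[m_b/8,7m_b/8]$. Sort $P$ by its first coordinate and cut it into four runs of lengths
\[t_1,\quad t_2,\quad m_1-t_1,\quad m_2-t_2.\]
Batch $A_1$ consists of the first and third runs, and $A_2$ of the other two.

Number the points of $A_b$ in sorted order. Their remaining coordinates form a sequence of independent uniform vectors, and this sequence determines which numbers go to which nodes of the tree. The two sequences, $t_1$, and $t_2$ are mutually independent.

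Call a node with exactly two points a \emph{pair}. A pair with points numbered $x<y$ \emph{straddles} $t$ if $x\le t<y$. Let $Y_b$ count the pairs in the tree on $A_b$ that straddle $t_b$. Then $Y_1$ and $Y_2$ are independent.

Fix $b$, and write $m=m_b$ and $D=m^{1-1/d}$. We show that $\mathbb E[Y_b]=\Omega(D)$. Since $m$ is a power of two, the tree has $m/2$ pairs. Define the \emph{$i$-span} of two points as the absolute difference of their ranks within $A_b$ in coordinate $i$. By Lemma~\ref{lem:cross}, each gap between consecutive ranks is crossed by $O(D)$ pairs, so the $i$-spans of all pairs sum to $O(mD)$. For a large constant $C$, all but $m/16$ pairs therefore have $i$-span at most $CD$ for every $i\ge2$.

Among \emph{all} two-point subsets of $A_b$, the expected number with these small spans and with $1$-span at most $\varepsilon D$ is at most
\[m\varepsilon D\Big(\frac{2CD}{m-1}\Big)^{d-1}=O(\varepsilon m).\]
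Choose a constant $\varepsilon\le1/8$ that makes this at most $m/16$. At least $m/4$ pairs contain a point with number in $(m/4,3m/4]$. In expectation, at least $m/8$ of them have $1$-span above $\varepsilon D$. Each of these straddles at least $\lfloor\varepsilon D\rfloor$ possible values of $t_b$. Hence $\mathbb E[Y_b]=\Omega(D)$.

Lemma~\ref{lem:cross} also shows that $Y_b=O(D)$ always. So $Y_b=\Omega(D)$ with constant probability. By independence, with constant probability both $Y_1$ and $Y_2$ are $\Omega(n^{1-1/d})$, and we may also require that $P$ is evenly spread.

Assume this event, and let $A_b$ be searched first. Its two runs are separated by at least $n/24$ points, and hence by an open slab of width at least $1/50$ that contains no point of $A_b$. The box of each straddling pair contains a point $z$ on the middle hyperplane of the slab. Each of the $\Omega(n)$ queries within distance $1/300$ of $z$ is at distance at least $2/300$ from $A_b$, and so opens this pair. The total cost is $\Omega(nY_b)$.
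\end{proof}

\subsubsection{Any Box Trees}
A better tree can split at a gap, but no tree can fit axis-parallel boxes to a slanted boundary. Suppose that a query lies at constant distance from such a boundary. Its ball stays within $O(s)$ of the boundary over a patch of radius $\sqrt s$, and the boxes over this patch protrude into the ball.

\begin{theorem}\label{thm:any}
Let $P$ be evenly spread with load $\mu$, and put $L=(n/\mu)^{(d-1)/(2d)}$.

(a) On every log-structured forest of zd-trees over $P$, one-pass best-first search in decreasing order of capacity has average cost $O(\mu L)$.

(b) Let $n=3\cdot2^hX$, and insert $P$ in two batches in increasing order of $x_1+\dots+x_d$. For any box trees on the two batches, every one-pass search has average cost $\Omega(L)$.
\end{theorem}
\begin{proof}
Note that $L=s^{-(d-1)/2}$.

(a) The tree of capacity $m$, the later trees, and the buffer hold at most $2m$ points. Let $\rho_m=C(s+(m/n)^{1/d})$ for a large constant $C$. If $\rho_m\le1$, the ball of radius $\rho_m$ about $q$ contains at least $2m+k$ points of $P$. At least $k$ of them are in earlier trees, so the search enters this tree with radius at most $\rho_m$. If $\rho_m>1$, all boxes are within distance $\sqrt d=O(\rho_m)$ anyway. By Theorem~\ref{thm:zd1}, the tree has average cost
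\[O\big(\log n+\mu+\mu L\,(m/n)^{(d-1)/(2d)}\big).\]
The sum over all capacities is $O(\mu L)$.

(b) Let $\nu=(1,\dots,1)/\sqrt d$. The batches are separated by a hyperplane $H$ with normal $\nu$ through some point $o=(t,\dots,t)$. The lower batch lies in $[0,dt]^d$ and has $\Omega(n)$ points, so $t=\Omega(1)$. Likewise $1-t=\Omega(1)$. Put $\kappa=\min\{t,1-t\}/4$. After reflecting through the center of the cube if necessary, the batch $A$ that is searched first lies above $H$.

There are $\Omega(n)$ queries within distance $\kappa/2$ of $o-\kappa\nu$. Write such a query as $q=f-\alpha\nu$ with $f\in H$. Then $|f-o|\le\kappa/2$ and $\dist(q,A)\ge\alpha\ge\kappa/2$.

Let $C$ be a large constant. Choose $\Omega(L)$ points of $H$ within distance $\sqrt s$ of $f$, at pairwise distance at least $(C+6\sqrt d)s$. For each chosen point $y$, the $s$-cell containing $y+2\sqrt d\,s\nu$ lies strictly above $H$. Put one data point from this cell into $W$. Then $W\subseteq A$, and the vectors $x=a-f$ for $a\in W$ are pairwise at least $Cs$ apart and satisfy
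\[|x|\le2\sqrt s,\qquad\langle\nu,x\rangle\le3\sqrt d\,s.\]
For two such vectors, \eqref{eq:min} bounds the squared distance from $q$ to the corner $f+(x\wedge x')$ by
\[\alpha^2+2\alpha\Big(3\sqrt d-\frac{C}{2\sqrt d}\Big)s+8s.\]
For large $C$ this is less than $\alpha^2$. By Lemma~\ref{lem:pair}, the query costs at least $|W|=\Omega(L)$.
\end{proof}

The two bounds agree up to a constant factor when the load is constant. For uniform points they agree up to a factor of $O(\log n)$.

\subsubsection{Interleaved Search}
In each example above, the expensive queries have close neighbors in the tree that has not yet been searched. The interleaved search finds these neighbors before it opens any distant box.

\begin{theorem}\label{thm:int}
On every log-structured forest of object-median trees or zd-trees over an evenly spread set $P$, the interleaved search has average cost $O(\log^2n)$. If $P$ is stored in a single such tree, the average cost is $O(\log n)$.
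\end{theorem}
\begin{proof}
The $s$-cell of $q$ holds at least $k$ points, so only nodes within distance $r(q,P)\le\sqrt d\,s$ are opened. It suffices to show that each tree has $O(\log n)$ of them on average. For zd-trees this follows from Theorem~\ref{thm:zd1}.

In an object-median tree, a box with sides $a_1,\dots,a_d$ is this close to an $O(\prod_i(a_i+s))$ fraction of the queries. For $I\subseteq\{1,\dots,d\}$, the sum of $\prod_{i\in I}a_i$ over the boxes at depth $j$ is the expected number of them met by a uniformly random flat that fixes the coordinates in $I$. By Lemma~\ref{lem:cross}, depth $j$ therefore contributes
\[O\Big(\sum_I s^{d-|I|}2^{j(1-|I|/d)}\Big)=O(1+s^d2^j).\]
The sum over all depths is $O(\log n+\mu)=O(\log n)$.
\end{proof}

\section{Arbitrary Data}

We now drop the assumption that the data are evenly spread, and instead perturb the query. An adversary chooses the points and a subcube $U$ of side $\sigma$, and the query is uniform in $U$. The only restriction on the points is a lower bound on their pairwise distances, which passes to subsets. In this setting interleaving cannot improve the worst case.

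The hard instance places tiny clusters on a sphere around the query region. Each cluster is a nearly flat cone with points at many scales around its apex. A typical query has an apex as its nearest neighbor and pays for every point of that cluster.

\begin{theorem}\label{thm:arb}
Consider sets of at most $n$ points in $[0,1]^d$ with pairwise distances at least $1/\Delta$, where $\Delta\ge2$. Let the query be uniform in a subcube $U$ of side $\sigma$, and put $T=\sqrt{n\sigma^{1-d}\log\Delta}$.

(a) On every log-structured forest of zd-trees over such a set, one-pass best-first search has expected cost $O(T)$.

(b) If $\Delta\ge n^3$ and $T\le n$, then for $U=[0,\sigma]^d$ there is such a set on which every search of every forest of box trees has expected cost $\Omega(T)$.
\end{theorem}
\begin{proof}
(a) Take a tree of capacity $m$ with $M_\delta$ internal nodes of scale $\delta$. An opened node of this scale lies in an active $\delta$-cell, and each cell has $O(1)$ of these nodes. By Lemma~\ref{lem:act}(a) and Cauchy--Schwarz, $O(\sqrt{M_\delta\sigma^{1-d}})$ of them are opened in expectation. An internal node contains two points, so $\sqrt d\,\delta\ge1/\Delta$, and there are $O(\log\Delta)$ scales. Since $\sum_\delta M_\delta<m$, the tree costs $O(\sqrt{m\sigma^{1-d}\log\Delta})$. The sum over the capacities is $O(T)$.

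(b) \emph{Construction.} We choose an integer $\lambda\ge1$ and a small $\theta>0$ at the end. Put
\[\beta=\sigma\theta,\qquad\gamma=20\sqrt d\,\beta,\qquad\tau=\sigma\theta^2/100,\]
where $\theta$ is small enough that $\gamma\le1/2$.

Let $\Gamma$ be the set of unit vectors within distance $1/(4\sqrt d)$ of $(1,\dots,1)/\sqrt d$. Let $V$ be a maximal subset of $\Gamma$ with pairwise distances at least $\theta$. Then $|V|=O(\theta^{1-d})$.

Let $D\subset\mathbb R^{d-1}$ contain the origin. For each $0\le i<\lambda$, add $\Theta(\gamma^{1-d})$ points with norms in $[4^{-i}\tau/2,4^{-i}\tau]$ and pairwise distances at least $\gamma4^{-i}\tau$. Then $|D|=\Theta(\lambda\beta^{1-d})$, and distinct $u,u'\in D$ satisfy
\begin{equation}\label{eq:sep}
|u-u'|\ge\gamma\max\{|u|,|u'|\}.
\end{equation}
For each $\nu\in V$, identify $\mathbb R^{d-1}$ with $\nu^\perp$ and form the cluster
\[W_\nu=\{\nu/2+x(u):u\in D\},\qquad x(u)=u+\beta|u|\nu.\]
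Note that $|x(u)|\le\sqrt2|u|\le2\tau$. The data set $P$ is the union of the clusters. For small $\theta$ it lies in the unit cube.

\emph{The nearest point.} With constant probability, $|q|\in[\sigma/16,\sigma/8]$ and $\hat q=q/|q|$ lies in $\Gamma$. Fix such a query. Let $W_\nu$ contain its nearest point, and choose $\nu'\in V$ with $|\hat q-\nu'|\le\theta$. Then $|q-\nu/2|\le|q-\nu'/2|+2\tau$, and both distances are at most $1$. Every unit vector $w$ satisfies
\[|q-w/2|^2=(\tfrac12-|q|)^2+\tfrac12|q|\,|\hat q-w|^2.\]
Hence $|\hat q-\nu|^2\le\theta^2+8\tau/|q|\le4\theta^2$.

Let $g=\nu/2-q$. Its component along $\nu$ lies in $[3/8,1/2]$, and its orthogonal component has length at most $2\theta|q|\le\beta/4$. Therefore
\begin{equation}\label{eq:cone}
0\le\langle g,x(u)\rangle\le\beta|u|\qquad\text{for all }u\in D.
\end{equation}
In particular, the apex $\nu/2$ is the nearest point, and $\dist(q,P)=|g|$.

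\emph{The boxes.} Each coordinate of $g$ is at least $(\frac38-\frac5{32})/\sqrt d\ge1/(5\sqrt d)$. Take distinct $u,u'\in D$, and put $M=\max\{|u|,|u'|\}$ and $z=x(u)\wedge x(u')$. Since $|x(u)-x(u')|\ge|u-u'|$, inequalities \eqref{eq:min}, \eqref{eq:sep}, and~\eqref{eq:cone} give
\begin{align*}
\langle g,z\rangle&\le\beta M-\gamma M/(10\sqrt d)=-\beta M,\\
|z|^2&\le4M^2\le4\tau M\le\beta M.
\end{align*}
So $|g+z|<|g|$, which means that the corner $\nu/2+z$ is at distance less than $\dist(q,P)$ from $q$. By Lemma~\ref{lem:pair}, the query costs at least $|W_\nu|=|D|$.

\emph{Parameters.} We have $|P|\le C\lambda(\sigma\theta^2)^{1-d}$ for a constant $C\ge1$. Take $\lambda=\lceil\varepsilon\log\Delta\rceil\le2\varepsilon\log\Delta$ for a small constant $\varepsilon\le1/20$, and define $\theta$ by
\[C\lambda(\sigma\theta^2)^{1-d}=n.\]
Since $T\le n$, we get $\theta^{2(d-1)}=C\lambda\sigma^{1-d}/n\le2C\varepsilon$, so $\theta$ is as small as required. Moreover,
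\[|D|=\Theta\big(\lambda(\sigma\theta)^{1-d}\big)=\Theta\big(\sqrt{n\lambda\sigma^{1-d}}\big)=\Theta(T).\]

It remains to check the separation. Points in one cluster are at least $\gamma\tau4^{-\lambda}$ apart. Points in different clusters are at least $\theta/2-4\tau$ apart, which is larger. Since $\sigma\theta^2\ge1/n$, we have $\gamma\tau=\Omega(n^{-2})$. All distances are thus $\Omega(\Delta^{-2/3-4\varepsilon})$, and so are at least $1/\Delta$ for large $n$.
\end{proof}

\section{Conclusion}

On uniform data, an unfavorable insertion order makes every one-pass search of a log-structured forest of box trees polynomially slow. The optimal exponent is $1-1/d$ for object-median trees and half of that for the best box trees. Interleaving the searches removes the polynomial loss without changing the update algorithms.

Two questions remain open. Theorem~\ref{thm:any}(b) applies to the spatial-median rule of~\cite{bdl}, but we have no matching upper bound for that rule. We also do not know how much a dual-tree traversal, which shares work between queries, can save on these inputs.

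\begin{thebibliography}{19}
\bibitem{bentley} J. L. Bentley, ``Multidimensional binary search trees used for associative searching,'' \emph{Commun. ACM}, vol. 18, 1975.
\bibitem{bdl} R. Yesantharao, Y. Wang, L. Dhulipala, and J. Shun, ``Parallel batch-dynamic $k$d-trees,'' arXiv:2112.06188, 2021.
\bibitem{bs} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol. 1, 1980.
\bibitem{zd} G. E. Blelloch and M. Dobson, ``Parallel nearest neighbors in low dimensions with batch updates,'' arXiv:2111.04182, 2021.
\bibitem{fbf} J. H. Friedman, J. L. Bentley, and R. A. Finkel, ``An algorithm for finding best matches in logarithmic expected time,'' \emph{ACM Trans. Math. Softw.}, vol. 3, 1977.
\bibitem{bd} M. Bazzani and S. Dasgupta, ``Performance bounds for nearest neighbor search with k-d trees,'' arXiv:2605.11313, 2026.
\bibitem{pkd} Z. Men, Z. Shen, Y. Gu, and Y. Sun, ``Parallel $k$d-tree with batch updates,'' in \emph{SIGMOD}, 2025.
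\bibitem{ds} S. de Berg and F. Staals, ``Dynamic data structures for $k$-nearest neighbor queries,'' arXiv:2109.11854, 2021.
\bibitem{in} J. Iacono and Y. Nekrich, ``Incremental planar nearest neighbor queries with optimal query time,'' arXiv:2504.07366, 2025.
\bibitem{amnsw} S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu, ``An optimal algorithm for approximate nearest neighbor searching in fixed dimensions,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{hs} G. R. Hjaltason and H. Samet, ``Distance browsing in spatial databases,'' \emph{ACM Trans. Database Syst.}, vol. 24, 1999.
\bibitem{fred} G. N. Frederickson, ``An optimal algorithm for selection in a min-heap,'' \emph{Inf. Comput.}, vol. 104, 1993.
\bibitem{af} S. Arya and H.-Y. A. Fu, ``Expected-case complexity of approximate nearest neighbor searching,'' \emph{SIAM J. Comput.}, vol. 32, 2003.
\bibitem{dudley} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol. 10, 1974.
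\bibitem{afm} S. Arya, G. D. da Fonseca, and D. M. Mount, ``Polytope approximation and the Mahler volume,'' in \emph{SODA}, 2012.
\bibitem{dk} K. Du and R. B. Kearfott, ``The cluster problem in multivariate global optimization,'' \emph{J. Global Optim.}, vol. 5, 1994.
\bibitem{lw} D. T. Lee and C. K. Wong, ``Worst-case analysis for region and partial region searches in multidimensional binary search trees and balanced quad trees,'' \emph{Acta Inform.}, vol. 9, 1977.
\bibitem{john} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}, 1948.
\bibitem{cs} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol. 4, 1989.
\end{thebibliography}

\end{document}
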